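\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\av}{\operatorname{av}_I}
\newcommand{\Lo}{\mathcal{L}}

\begin{document}

\begin{center}
{\Large\textbf{Exact normality of an estimator of the kernel-based conditional mean dependence measure}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Manfoumbi Djonguet and Nkiet gave an estimator of the kernel-based conditional mean dependence measure $\theta(P)$ that is asymptotically normal whether or not conditional mean independence holds. We show that, for a bounded response, no passage to the limit is needed. We construct randomized estimators whose studentized error is exactly standard normal, for every distribution $P$ and every sample size $n\ge 8$. The smallest asymptotic variance compatible with this property is
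$\sup_Q(\theta(Q)-\theta(P))^2/(2\KL(P\|Q))$, and a single estimator attains it at all $P$. Boundedness of the response cannot be replaced by a bound on a moment.

\bigskip

\noindent\textbf{AMS subject classifications:} 62E15, 62G20, 46E22.

\noindent\textbf{Key words:} Exact normality; Conditional mean dependence; Kernel method; Randomized estimator; Efficiency bound; Hopf formula.

\section{Introduction}

\noindent A regression of $Y$ on $X$ is informative only if $\mathbb E(Y|X)$ is not constant, and several measures quantify how far it is from being so. Shao and Zhang (2014) defined the martingale difference divergence, Lee et al.\ (2020) adapted it to functional data, and Lai et al.\ (2021) defined the kernel-based conditional mean dependence measure (KCMD). The natural estimator of KCMD has a non-normal limit under conditional mean independence. Using the weights of Ahmad (1993) and Makigusa and Naito (2020), Manfoumbi Djonguet and Nkiet (2022) obtained an estimator with a normal limit at rate $\sqrt n$ under both hypotheses. Normal limits for related statistics have since been obtained by sample splitting (Shekhar et al., 2023), by martingale constructions (Chatterjee and Ramdas, 2025; Laumann et al., 2026) and by nearest neighbor graphs (Chatterjee et al., 2026). All these results are approximations.

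On the finite-sample side, Romano and Wolf (2000) and Martinez-Taboada and Ramdas (2026) give confidence intervals for a bounded mean whose coverage is at least the nominal one. For Bernoulli data, randomization yields exact confidence limits (Stevens, 1950) and, with a random sample size, an exact gamma pivot (Huber, 2017). The method closest to ours is that of Lou et al.\ (2024, 2025). They use signed kernels to turn an observation from certain location models into a nearly Gaussian one, and the negative part of the kernel causes a small error.

In this paper we replace asymptotic normality by exact normality, in a nonparametric model and at a fixed sample size. We first describe a family of estimators of KCMD whose studentized error is standard normal under every law with a bounded response. One of them is given in closed form. We then find the optimal asymptotic variance among all estimators with this property, and we show that the boundedness assumption is needed. To our knowledge, the existence of such estimators and their optimal variance are new even for the mean of a bounded real variable. Our lower bound uses the change of measure of Bahadur (1960). The matching construction uses the formula of Hopf (1965) for Hamilton--Jacobi equations and the convexity argument behind it (see Bardi and Evans, 1984). Section 2 recalls KCMD and the known limit theorem, Section 3 contains the estimators and the results, and Section 4 contains the proofs.

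\section{KCMD and its asymptotically normal estimation}

Let $Z=(X,Y)$ have law $P$ on a product $\mathcal X\times\mathcal Y$ of separable Hilbert spaces. Let $K$ be a measurable positive definite kernel on $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H$. We assume:

\medskip
\noindent$(\mathscr C_1):$ $K$ is bounded and $\mathcal H$ is separable.
\medskip

\noindent Separability holds, for instance, when $K$ is continuous. With $K_x=K(x,\cdot)$, $\mu=\mathbb E(Y)$ and $m_X=\mathbb E(K_X)$, the measure is
\[
\theta(P)=\mathrm{KCMD}(Y,X)=\big\|\mathbb E(Y\otimes K_X)-\mu\otimes m_X\big\|_{\mathrm{HS}}^2 .
\]
It vanishes under $\mathscr H_0:\mathbb E(Y|X)=\mathbb E(Y)$ almost surely. Lai et al.\ (2021) prove the converse for characteristic kernels. We have $\theta(P)=\int h\,dP^4$, where $h(z_1,\dots,z_4)$ is the symmetrization of
\[
\tfrac14\,\langle y_1-y_2,y_3-y_4\rangle_{\mathcal Y}\,\langle K_{x_1}-K_{x_2},K_{x_3}-K_{x_4}\rangle_{\mathcal H}.
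\]
Put
\[
f_P(z)=4\Big(\int h(z,\cdot)\,dP^3-\theta(P)\Big),\qquad \sigma^2(P)=\int f_P^2\,dP .
\]
The number $\sigma^2(P)$ is the asymptotic variance of the U-statistic with kernel $h$, and it is zero under $\mathscr H_0$.

Let $Z_1,\dots,Z_n$ be an i.i.d.\ sample from $P$. If $\mathbb E\|Y\|^2<\infty$, Theorem 1 of Manfoumbi Djonguet and Nkiet (2022) states that their weighted estimator satisfies
\begin{equation}\label{old}
\sqrt n\big(\widehat K_{n,\gamma}-\theta(P)\big)\stackrel{\mathscr D}{\longrightarrow}\mathcal N(0,\sigma_\gamma^2).
\end{equation}
Here $\sigma^2_\gamma=\sigma^2(P)+4(w^2(\gamma)-1)\mathrm{Var}\langle Y\otimes K_X,\mu\otimes m_X\rangle_{\mathrm{HS}}$, where $w^2(\gamma)>1$ depends on the weights. They also treat a studentized version under $\mathscr H_0$. The error in \eqref{old} is not quantified, and the null limit is degenerate when $\mu=0$.

\section{Randomized estimation of KCMD and exact normality}

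We work under the following condition, which is discussed in Theorem \ref{t3}.

\medskip
\noindent$(\mathscr C_2):$ $Z$ takes its values in a known Borel set $\mathcal Z\subset\mathcal X\times\mathcal Y$ on which $\|y\|_{\mathcal Y}$ is bounded.
\medskip

\noindent Let $\mathcal P$ be the set of all laws on $\mathcal Z$, and let $M>0$ be a bound for $|h|$ on $\mathcal Z^4$. Consider a pair $(\widehat K_n,\widehat\sigma_n)\in\mathbb R\times(0,\infty)$ computed from the sample and from auxiliary random numbers. We call it \emph{exactly normal} if
\begin{equation}\label{exact}
\sqrt n\,\frac{\widehat K_n-\theta(P)}{\widehat\sigma_n}\sim\mathcal N(0,1)\qquad\text{under every }P\in\mathcal P .
\end{equation}
Randomization is unavoidable, since $\mathcal P$ contains discrete laws.

Our estimators are built from $N$ i.i.d.\ variables $V_i$ and a bounded symmetric kernel $g$ of order $d<N$ with mean $\theta(P)$. Two choices are used:
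\begin{itemize}
\item[(a)] $N=n$, $V_i=Z_i$, $d=4$ and $g=h$;
\item[(b)] $N=\lfloor n/4\rfloor$, $V_i=h(Z_{4i-3},\dots,Z_{4i})\in[-M,M]$, $d=1$ and $g(v)=v$.
\end{itemize}
For a $d$-subset $I$ of $\{1,\dots,N\}$, let $R_I$ be the empirical law of the $V_i$ with $i\notin I$. Let $\av$ denote the average over all such $I$. Given a weight function $F(a,b;R)$ of $a\in\mathbb R$, $b\ge0$ and an empirical law $R$, define
\[
\Lo F(a,b)=-\av\big\{\partial_bF(a,b;R_I)+g(V_I)\,\partial_aF(a,b;R_I)\big\}.
\]
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The weight function, which may depend on $n$, must satisfy:

\medskip
\noindent$(\mathscr C_3):$ $F$ is measurable, is $C^1$ in $(a,b)$, vanishes for $b\ge b_0$, and satisfies $|F|+|\partial_aF|+|\partial_bF|\le Ce^{-|a|}$, where $b_0$ and $C$ do not depend on $R$.

\smallskip
\noindent$(\mathscr C_4):$ $F(a,0;R)=\varphi(a)$ for all $a$ and $R$.

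\smallskip
\noindent$(\mathscr C_5):$ $\Lo F\ge0$ for every sample.
\medskip

\noindent Given the sample, we draw $(A,B)$ from the density $\Lo F$ on $\mathbb R\times(0,\infty)$ and set
\begin{equation}\label{est}
\widehat K_n=A/B,\qquad \widehat\sigma_n=\sqrt n/B .
\end{equation}
Here is an example for choice (b). Let $b_0=(N-1)/(M\sqrt{2N})$ and $\lambda=(1-b^2/b_0^2)^{-1}$, and write $\overline R$ for the mean of $R$. Take $F=0$ for $b\ge b_0$, and otherwise
\begin{equation}\label{ex}
F(a,b;R)=\frac1{\sqrt{2\pi}}\exp\Big(-\frac{\lambda\,(a-b\overline R)^2}{2}-\frac{\lambda-1}{8N}\Big).
\end{equation}

\begin{thm}\label{t1}
Under $(\mathscr C_1)$ to $(\mathscr C_5)$, $\Lo F$ is a probability density, the pair \eqref{est} is exactly normal, and
\begin{equation}\label{surv}
\mathbb P(B>b\mid\text{sample})=\av\int_{\mathbb R}F(a,b;R_I)\,da .
\end{equation}
For every $n\ge8$, the function \eqref{ex} satisfies $(\mathscr C_3)$ to $(\mathscr C_5)$.
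\end{thm}

\noindent For \eqref{ex}, the right side of \eqref{surv} is $\lambda^{-1/2}e^{-(\lambda-1)/(8N)}$. Hence $\widehat\sigma_n$ is bounded in probability, uniformly in $n$ and $P$, and $\widehat K_n$ is uniformly $\sqrt n$-consistent. To describe how small $\widehat\sigma_n$ can be, let $\KL$ be the Kullback--Leibler divergence and put
\[
\sigma_*^2(P)=\sup\Big\{\frac{(\theta(Q)-\theta(P))^2}{2\,\KL(P\|Q)}\;:\;Q\in\mathcal P,\ 0<\KL(P\|Q)<\infty\Big\},
\]
with $\sup\emptyset=0$. We have
\[
\sigma(P)\le\sigma_*(P)\le 2M .
\]
The first inequality follows by taking $dQ=(1+tf_P)\,dP$ with $t\to0$, and the second from Pinsker's inequality for $P^4$ and $Q^4$. Our main result is the following.

\begin{thm}\label{t2}
Assume $(\mathscr C_1)$ and $(\mathscr C_2)$.
\begin{itemize}
\item[(i)] There are pairs $(\widehat K_n,\widehat\sigma_n)$, exactly normal for every $n\ge8$, such that $\widehat\sigma_n\to\sigma_*(P)$ in probability under every $P\in\mathcal P$. In particular,
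\[
\sqrt n\big(\widehat K_n-\theta(P)\big)\stackrel{\mathscr D}{\longrightarrow}\mathcal N\big(0,\sigma_*^2(P)\big).
\]
\item[(ii)] Any sequence of pairs that are exactly normal for all large $n$ satisfies $\mathbb P_P(\widehat\sigma_n\le s)\to0$, for every $P\in\mathcal P$ and every $s<\sigma_*(P)$.
\end{itemize}
\end{thm}

\noindent Part (ii) covers all estimators, not only those of the form \eqref{est}. If $\theta$ is not constant on $\mathcal P$, mixtures $tP+(1-t)Q$ show that $\sigma_*(P)>0$ for all $P$. The limit in (i) is then never degenerate, and the rate $\sqrt n$ cannot be improved under \eqref{exact}, even under $\mathscr H_0$. The next result, in the spirit of Bahadur and Savage (1956), shows the need for $(\mathscr C_2)$.

\begin{thm}\label{t3}
Assume $(\mathscr C_1)$, $\mathcal Y\ne\{0\}$, and $K_{x_0}\ne K_{x_1}$ for some $x_0,x_1$. Let $n\ge1$ and $p>0$. No pair $(\widehat K_n,\widehat\sigma_n)$ has a standard normal studentized error under all finitely supported laws with $\mathbb E\|Y\|^p\le1$.
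\end{thm}

\noindent With the estimator defined by \eqref{ex} or that of Theorem \ref{t2}, the test that rejects when $\sqrt n\widehat K_n>\widehat\sigma_n\Phi^{-1}(1-\alpha)$ has rejection probability exactly $\alpha$ under every null law in $\mathcal P$. It is consistent whenever $\theta(P)>0$. The intervals $\widehat K_n\pm\widehat\sigma_n\Phi^{-1}(1-\alpha/2)/\sqrt n$ have coverage exactly $1-\alpha$, for all $\alpha$ and all $P\in\mathcal P$.

\bigskip
\noindent\textbf{Remark 1.} The generality of \eqref{old} can be kept. Report $\widehat K_{n,\gamma}$ if some observation falls outside $\mathcal Z$, and $\widehat K_n$ otherwise. Then Theorem \ref{t2}(i) holds when $P(\mathcal Z)=1$, and \eqref{old} holds for every other law with $\mathbb E\|Y\|^2<\infty$.

\bigskip
\noindent\textbf{Remark 2.} Exactness has a cost, since $\sigma_*^2(P)$ may exceed $\sigma_\gamma^2$. Theorem \ref{t2} identifies this cost. Also, unlike \eqref{ex}, the optimal weight function is not meant for computation, and we give no rate for the convergence of $\widehat\sigma_n$.

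\bigskip
\noindent\textbf{Remark 3.} The proofs of Theorems \ref{t1} and \ref{t2} use only that $h$ is bounded and Lipschitz for a separable pseudometric. They therefore apply also to a bounded mean, and to the Hilbert--Schmidt independence criterion with two kernels satisfying $(\mathscr C_1)$.

\section{Proofs}

\subsection{Proof of Theorem \ref{t1}}

By $(\mathscr C_3)$ we have $\int\partial_aF\,da=0$. So the integral of $\Lo F$ over $\mathbb R\times(b,\infty)$ is the right side of \eqref{surv}, which equals $1$ at $b=0$.

Let $\theta=\theta(P)$ and $\overline F(a,b)=\mathbb EF(a,b;R_I)$. Since $V_I$ and $R_I$ are independent, the unconditional density of $(A,B)$ is $-(\partial_b+\theta\partial_a)\overline F$. The studentized error is $A-\theta B$, and its density at $\xi$ is
\[
-\int_0^\infty\frac{d}{db}\Big[\overline F(\xi+\theta b,b)\Big]db=\overline F(\xi,0)=\varphi(\xi).
\]

The function \eqref{ex} satisfies $(\mathscr C_4)$. It satisfies $(\mathscr C_3)$ because $e^{-\lambda/(8N)}$ dominates all powers of $\lambda$ as $b\to b_0$. To check $(\mathscr C_5)$, let $b<b_0$ and put
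\[
e_i=V_i-\overline{R_{\{i\}}}=\frac{N}{N-1}(V_i-\overline V),\qquad \xi_i=a-b\overline{R_{\{i\}}}=a-b\overline V+\frac{be_i}{N}.
\]
The $e_i$ sum to zero and have range at most $L=2MN/(N-1)$. The $\xi_i$ have range at most $\delta=bL/N$. As $b_0^2=2N/L^2$, we have $\delta^2\le2/N$ and $\lambda'=\lambda^2L\delta$. Let $E_w$ denote the mean over $i$ with weights proportional to $e^{-\lambda\xi_i^2/2}$. Then $\Lo F$ is a positive multiple of
\[
T=\frac{\lambda'}{8N}+\frac{\lambda'}2E_w\xi^2+\lambda E_w(\xi e).
\]
Put $u=|E_w\xi|$. The logarithms of the weights have range at most $\lambda\delta(u+\delta)$. Along the exponential path from the uniform weights to $w$, the derivative of the mean of $e$ is its covariance with these logarithms. A covariance is at most a quarter of the product of the two ranges in absolute value, so $|E_we|\le L\lambda\delta(u+\delta)/4$. Since $\xi_i$ is a nondecreasing function of $e_i$, we also have $E_w(\xi e)\ge E_w\xi\,E_we$. Therefore
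\[
T\ge\lambda'\Big(\frac1{8N}+\frac{u^2}2-\frac{u(u+\delta)}4\Big)\ge\lambda'\Big(\frac1{8N}-\frac{\delta^2}{16}\Big)\ge0 .
\]

\subsection{Proof of Theorem \ref{t2}}

\subsubsection*{The lower bound (ii)}

Let $0<s<\sigma_*(P)$. Choose $Q$ and $\kappa$ with $\KL(P\|Q)<\kappa<\Delta^2/(2s^2)$, where $\Delta=|\theta(Q)-\theta(P)|$. Let $E_n$ be the event that $\widehat\sigma_n\le s$ and $\sqrt n|\widehat K_n-\theta(P)|/\widehat\sigma_n\le n^{1/4}$. On $E_n$,
\[
\sqrt n\,|\widehat K_n-\theta(Q)|/\widehat\sigma_n\ge\sqrt n\,\Delta/s-n^{1/4}.
\]
Exact normality under $Q$ gives $\mathbb P_Q(E_n)\le\exp(-n\Delta^2/(2s^2)+o(n))$. By the law of large numbers,
\[
\mathbb P_P(E_n)\le e^{n\kappa}\,\mathbb P_Q(E_n)+\mathbb P_P\Big(\sum_{i=1}^n\log\frac{dP}{dQ}(Z_i)>n\kappa\Big)\longrightarrow0 .
\]
Exact normality under $P$ now gives $\mathbb P_P(\widehat\sigma_n\le s)\to0$.

\subsubsection*{Notation and discretization for (i)}

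We use choice (a) and rescale so that $|h|\le1$. Then $|f_R|\le8$ and $\sigma_*\le2$. The plan is as follows. A Gaussian weight function satisfies $(\mathscr C_5)$ for typical samples and moderate deviations. We cut it off outside this region, and we cover the error due to the cutoff by a second, exponentially small weight function.

Let $P_n$ be the empirical law of the whole sample. We have
\begin{equation}\label{loo}
R_I-P_n=-\frac1{n-4}\sum_{i\in I}(\delta_{Z_i}-P_n),\qquad
\av k(Z_I)=\int k\,dP_n^4+O\Big(\frac{\|k\|_\infty}{n}\Big)
\end{equation}
for every bounded symmetric $k$. Expanding $Q^4$ around $R^4$ gives
\begin{equation}\label{taylor}
\Big|\theta(Q)-\theta(R)-\int f_R\,dQ\Big|\le C\|Q-R\|_1^2 .
\end{equation}

Call a set $\varepsilon$-small if $\|h(z,\cdot)-h(z',\cdot)\|_\infty\le\varepsilon$ for all $z,z'$ in it. On $\mathcal Z$, the kernel $h$ is Lipschitz in $(K_x,y)$, which lies in a separable space. So for each rational $\varepsilon>0$ we can fix a countable Borel partition of $\mathcal Z$ into $\varepsilon$-small sets. An \emph{$\varepsilon$-partition} $\Pi$ is obtained by keeping finitely many of these sets $C_1,C_2,\dots$ and merging the others into a cell $C_0$. Empty cells are discarded. There are countably many such partitions. We write $R_\Pi=(R(C_j))_j$.

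\begin{lem}\label{l1}
Let $\Pi$ be an $\varepsilon$-partition and $P,Q,R\in\mathcal P$. Suppose that $\rho=\sqrt{2\KL(R_\Pi\|Q_\Pi)}$ is finite and that $t=\varepsilon+P(C_0)+\|R_\Pi-P_\Pi\|_1\le1$. Then, for an absolute constant $C$,
\begin{align}
|\sigma^2(R)-\sigma^2(P)|&\le Ct,\label{d1}\\
|\theta(Q)-\theta(R)|&\le\sigma_*(P)\rho+Ct^{1/4},\label{d2}\\
|\theta(Q)-\theta(R)|&\le\sigma(R)\rho+C\big(\rho^2+\varepsilon+R(C_0)\big).\label{d3}
\end{align}
\end{lem}

\noindent\emph{Proof.} Suppose two laws can be coupled so that, with probability at least $1-u$, the two points are equal or lie in a common $\varepsilon$-small cell. Then their values of $\theta$ differ by at most $C(\varepsilon+u)$. The same holds for $\sigma^2$, which is a linear combination of integrals of products of two copies of $h$. This gives \eqref{d1} and $|\theta(R)-\theta(P)|\le Ct$. Write $p=R_\Pi$ and $q=Q_\Pi$.

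For \eqref{d2}, let $Q'$ equal $q_jP(\cdot|C_j)$ on each $C_j$ with $j\ge1$ and $P(C_j)>0$, and equal $Q$ elsewhere. Put $m_0=0$ and $m_j=\min(p_j,P(C_j))$ for $j\ge1$. The measure $S=P-\sum_jm_jP(\cdot|C_j)$ is nonnegative, with mass $u=\sum_j(p_j-m_j)\le t$. Let $Q''=(Q'+S)/(1+u)$. By the log-sum inequality,
\[
\KL(P\|Q'')\le\log(1+u)+\sum_jm_j\log\frac{m_j}{q_j}.
\]
Superadditivity of $x\mapsto x\log(x/q_j)$ and the log-sum inequality give
\[
\sum_jm_j\log\frac{m_j}{q_j}\le\frac{\rho^2}2-\sum_j(p_j-m_j)\log\frac{p_j-m_j}{q_j}\le\frac{\rho^2}2+u\log\frac1u .
\]
Thus $\KL(P\|Q'')\le\rho^2/2+2\sqrt t$, and so $|\theta(Q'')-\theta(P)|\le\sigma_*(P)(\rho+2t^{1/4})$. By coupling, $|\theta(Q'')-\theta(Q)|\le Ct$. This proves \eqref{d2}.

For \eqref{d3}, let $Q'$ now equal $q_jR(\cdot|C_j)$ on each cell with $p_j>0$, including $C_0$, and equal $Q$ elsewhere. Then $\KL(R\|Q')=\rho^2/2$ and $|\theta(Q')-\theta(Q)|\le C(\varepsilon+q_0)$. Moreover $q_0\le2p_0+\rho^2$, because $(\sqrt{p_0}-\sqrt{q_0})^2\le\KL(p\|q)$. For $0<\lambda<1/8$, Jensen's inequality gives
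\[
\pm\lambda\int f_R\,dQ'\le\KL(R\|Q')-\int\log(1\mp\lambda f_R)\,dR\le\frac{\rho^2}2+\frac{\lambda^2\sigma^2(R)}{2(1-8\lambda)} .
\]
Optimizing over $\lambda$ yields $|\int f_R\,dQ'|\le\sigma(R)\rho+4\rho^2$. We conclude by \eqref{taylor} and Pinsker's inequality. \hfill$\square$

\subsubsection*{An exponentially small weight function}

From now on $\alpha=a/\sqrt n$ and $\beta=b/\sqrt n$. For a partition $\Pi$ and a probability vector $p$ on its cells, consider the Hopf-type function
\[
H(\alpha,\beta,p)=\sup_{Q\in\mathcal P}\Big\{\tfrac12\big(\alpha-\beta\theta(Q)\big)^2-\KL(p\|Q_\Pi)\Big\}.
\]
Taking $Q$ with $Q_\Pi=p$ shows that $H(\alpha,0,p)=\alpha^2/2$ and $H\ge(|\alpha|-\beta)_+^2/2$.

\begin{lem}\label{l2}
Fix $\Pi$, $\beta_0>0$ and $\zeta>0$. There are constants $c,C>0$ and a smooth function $G(\alpha,\beta,p)$ such that, for $0\le\beta\le\beta_0$,
\begin{equation}\label{G}
H+c\le G\le H+\zeta(1+|\alpha|),\qquad|\partial_\alpha G|+|\partial_\beta G|\le C(1+|\alpha|).
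\end{equation}
Moreover, for all large $n$, the function $F_1(a,b;R)=e^{-nG(\alpha,\beta,R_\Pi)}$ satisfies $\Lo F_1(a,b)\ge F_1(a,b;P_n)$ for all samples, all $a$ and all $\beta\le\beta_0$.
\end{lem}

\noindent\emph{Proof.} Let $m$ be the number of cells and let $\delta>0$ be small. By total boundedness, there are laws $Q_1,\dots,Q_J$ such that every $Q\in\mathcal P$ has an index $k$ with
\begin{equation}\label{net}
|\theta(Q)-\theta(Q_k)|\le\delta,\qquad Q(C_j)\le Q_k(C_j)+\delta\quad\text{for all }j .
\end{equation}
Put $t_k=\theta(Q_k)$, $\ell_{kj}=\log(Q_k(C_j)+\delta)$, $\tau=\delta/\log(J+1)$ and
\[
u_k=\alpha-(\beta+\sqrt\delta)\,t_k,\qquad\Psi_k=\frac{u_k^2}2+\sum_jp_j\ell_{kj}.
\]
With $L=2(1+\beta_0)$, define
\begin{align*}
G_0&=\tau\log\sum_ke^{\Psi_k/\tau}-\sum_j(p_j+\delta)\log(p_j+\delta),\\
G&=G_0+\delta^{1/4}(1+\beta)\sqrt{L^2+\alpha^2}.
\end{align*}
Below, $C_1$ denotes constants depending only on $m$ and $\beta_0$. The first term of $G_0$ is within $\delta$ of $\max_k\Psi_k$, and the last sum is within $C_1\sqrt\delta$ of $\sum_jp_j\log p_j$. It follows that
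\[
|G_0-H|\le C_1\sqrt\delta\,(1+|\alpha|).
\]
Indeed, the lower bound for $G_0$ comes from \eqref{net}. For the upper bound, insert in the definition of $H$ the law obtained from $Q_k$ by adding mass $\delta$ to each cell and dividing by $1+m\delta$. So the bounds on $G$ in \eqref{G} hold for small $\delta$.

Let a bar denote the mean over $k$ with weights proportional to $e^{\Psi_k/\tau}$. Then
\[
\partial_\alpha G_0=\overline u,\qquad\partial_\beta G_0=-\overline{tu},\qquad
g_j:=\partial_{p_j}G=\overline\ell_j-\log(p_j+\delta)-1 .
\]
This gives the bound on the derivatives in \eqref{G}. For fixed $\delta$, the first two derivatives of $G$ in $p$ are bounded, and the gradients in $p$ of $\partial_\alpha G$ and $\partial_\beta G$ are $O(1+|\alpha|)$. Take $p=(P_n)_\Pi$, and let $j(i)$ be the cell of $Z_i$. By \eqref{loo},
\[
\frac{F_1(a,b;R_I)}{F_1(a,b;P_n)}=\exp\Big(\sum_{i\in I}\big(g_{j(i)}-\langle p,g\rangle\big)+O(1/n)\Big).
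\]
Let $Q$ be the law with mass proportional to $e^{g_{j(i)}}$ at $Z_i$. Put $\Lambda=\sum_jp_je^{g_j-\langle p,g\rangle}$, which is at least $1$ by Jensen's inequality. Using \eqref{loo} again,
\begin{equation}\label{LF1}
\Lo F_1=\sqrt n\,F_1(a,b;P_n)\Big\{\Lambda^4\big(\partial_\beta G+\theta(Q)\partial_\alpha G\big)+O\Big(\frac{1+|\alpha|}n\Big)\Big\},
\end{equation}
uniformly in the sample, with a constant that depends on $\delta$.

The mass $Q(C_j)$ is proportional to $p_je^{\overline\ell_j}/(p_j+\delta)$, and $\sum_je^{\overline\ell_j}\le1+m\delta$ by Jensen's inequality. Hence, for an index $k$ associated with $Q$ by \eqref{net},
\begin{align*}
\sum_jp_j\ell_{kj}\ge\sum_jp_j\log Q(C_j)
&\ge\sum_jp_j\overline\ell_j-\sum_{j:\,p_j>0}p_j\log\Big(1+\frac\delta{p_j}\Big)-m\delta\\
&\ge\sum_jp_j\overline\ell_j-2m\delta .
\end{align*}
The entropy of the weights is at most $\log J$, so $\overline\Psi\ge\Psi_k-\delta$. These two inequalities give $\overline{u^2}-u_k^2\ge-2(2m+1)\delta$. Consequently
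\[
(\beta+\sqrt\delta)\big(t_k\overline u-\overline{tu}\big)=\overline{u^2}-u_k\overline u\ge\tfrac12\big(\overline{u^2}-u_k^2\big)\ge-(2m+1)\delta .
\]
Since $|\theta(Q)-t_k|\le\delta$, we obtain
\[
\partial_\beta G_0+\theta(Q)\partial_\alpha G_0\ge-C_1\sqrt\delta\,(1+|\alpha|).
\]
The term $G-G_0$ adds at least $\frac12\delta^{1/4}\sqrt{L^2+\alpha^2}$ to the left side. For small fixed $\delta$ and all large $n$, the expression in braces in \eqref{LF1} is therefore bounded below by a positive constant. \hfill$\square$

\subsubsection*{An estimator adapted to a given law}

\begin{lem}\label{l3}
Let $P\in\mathcal P$, $s>\sigma_*(P)$ and $\kappa\in(0,1)$. There are a partition $\Pi$ in our countable family, a neighborhood $U$ of $P_\Pi$ and, for all large $n$, an exactly normal pair such that
\[
\mathbb P(\widehat\sigma_n>s\mid\text{sample})\le\kappa\qquad\text{whenever }(P_n)_\Pi\in U .
\]
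\end{lem}

\noindent\emph{Proof.} Write $\sigma=\sigma(P)$ and $\sigma_*=\sigma_*(P)$. Fix $\beta_0>1/s$ with $\beta_0\sigma_*<1$, and consider only $0\le\beta\le\beta_0$. The constants $C$, and those implied by $O(\cdot)$, depend only on $\beta_0$ and $\sigma_*$. We choose first a small $\eta>0$, then a rational $r>0$ small in terms of $\eta$, and finally $n$ large.

Let $\Pi$ be an $r^2$-partition with $P(C_0)\le r^2$. Put
\begin{gather*}
D(R)=\|R_\Pi-P_\Pi\|_1+r^{-1/2}R(C_0),\qquad W(R)=\eta^2\big(D(R)-r\big)_+^2,\\
\xi(R)=a-b\theta(R),\qquad v=1-\beta^2\sigma^2-\eta(1+\beta).
\end{gather*}
For small $\eta$ we have $1/C\le v\le1$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-3,3]$ and to $0$ outside $[-4,4]$. Define
\[
F_2(a,b;R)=\frac{\mathbf 1_{\{D(R)\le4r\}}}{\sqrt{2\pi v}}\,\psi\Big(\frac{\xi(R)}{r\sqrt n}\Big)\exp\Big(-\frac{\xi(R)^2}{2v}-(1+\beta)\big(\sqrt\eta+nW(R)\big)\Big).
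\]
Let $F_1$ be given by Lemma \ref{l2} with $\zeta=\eta^2r^2/(8+4\beta_0)$. We claim that
\begin{equation}\label{claim}
\Lo F_1+\Lo F_2\ge0\qquad\text{for every sample.}
\end{equation}
Write $\xi,D,W$ for the values at $P_n$, and $\xi_I,D_I,W_I$ for the values at $R_I$. Let $x=\xi/\sqrt n$ and $\omega=\max(D,|x|)$. If $\omega\ge5r$ and $n$ is large, every $F_2(\cdot\,;R_I)$ vanishes near $(a,b)$, so \eqref{claim} holds. Two cases remain.

\medskip
\noindent\emph{Case 1: $\omega\le2r$.} For large $n$, both cutoffs equal $1$ at every $R_I$. Put $f_I=\sum_{i\in I}f_{P_n}(Z_i)$ and $e_I=h(Z_I)-\theta(R_I)$. By \eqref{loo}, \eqref{taylor} and \eqref{d1},
\begin{equation}\label{exp}
\xi_I=\xi+\frac{\beta f_I}{\sqrt n}+O(n^{-3/2}),\qquad\av e_I=O(1/n),\qquad\av(e_If_I)=\sigma^2+O(r).
\end{equation}
Let $N_I$ count the indices $i\in I$ with $Z_i\in C_0$. As $P_n(C_0)\le2r^{3/2}$, the numbers $\delta_I=n|D_I-D|$ satisfy $\delta_I\le C(1+r^{-1/2}N_I)$ and $\av\delta_I^2\le C$. Put $t_I=n(1+\beta)(W_I-W)$. Then $|t_I|\le C(\eta\sqrt W\delta_I+\delta_I^2/n)$, and $\sqrt W\le\eta r$. Hence
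\[
\max_I|t_I|\le C\sqrt r,\qquad\av|t_I|\le C\big(\eta\sqrt W+1/n\big).
\]
The ratios $w_I=F_2(a,b;R_I)/F_2(a,b;P_n)$ therefore satisfy
\begin{equation}\label{w}
w_I=1-\frac{\beta\xi f_I}{v\sqrt n}+O\Big(\frac{1+\xi^2}n+|t_I|\Big)=1+O(\sqrt r).
\end{equation}
With $v'=-2\beta\sigma^2-\eta$, differentiation gives
\begin{equation}\label{rate}
\frac{\sqrt n\,\Lo F_2}{F_2(a,b;P_n)}=\av\Big[w_I\Big\{\sqrt\eta+nW_I+\frac{v'}{2v}\Big(1-\frac{\xi_I^2}v\Big)+\frac{\sqrt n\,\xi_Ie_I}v\Big\}\Big].
\end{equation}
From \eqref{exp}, \eqref{w} and $|\xi|\le2r\sqrt n$ we get
\begin{align*}
\av(w_I\sqrt n\,\xi_Ie_I)&=\sqrt n\,\xi\av(w_Ie_I)+\beta\av(w_If_Ie_I)+O(1/n)\\
&=\beta\sigma^2\Big(1-\frac{\xi^2}v\Big)+O\Big(\sqrt r(1+\xi^2)+\eta|\xi|\sqrt{nW}\Big).
\end{align*}
Up to an error of the same order, the last two terms of \eqref{rate} thus contribute
\[
\frac{\eta}{2v}\Big(\frac{\xi^2}v-1\Big)\ge\frac{\eta\xi^2}2-C\eta .
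\]
Also $w_I\ge1/2$ and $nW_I\ge nW-C\sqrt r$. So \eqref{rate} is at least
\[
\frac{\sqrt\eta}2+\frac{nW}2+\frac{\eta\xi^2}2-C\eta-C\sqrt r(1+\xi^2)-C\eta|\xi|\sqrt{nW}.
\]
Since $C\eta|\xi|\sqrt{nW}\le nW/2+C^2\eta^2\xi^2/2$, this is nonnegative when $\eta$, and then $r$, are small.

\medskip
\noindent\emph{Case 2: $2r\le\omega\le5r$.} We first bound $H=H(\alpha,\beta,(P_n)_\Pi)$. For $Q\in\mathcal P$, let $\Delta=\theta(Q)-\theta(P_n)$ and let $\rho$ be as in Lemma \ref{l1} with $R=P_n$. Then $2H=\sup_Q\{(x-\beta\Delta)^2-\rho^2\}$.

By \eqref{d2}, $|\Delta|\le\sigma_*\rho+Cr^{1/4}$. Because $\beta_0\sigma_*<1$, the expression in braces is negative unless $\rho\le Cr^{1/4}$. For such $Q$, we use \eqref{d1}, \eqref{d3} and $P_n(C_0)\le5r^{3/2}$ to get
\[
|\Delta|\le(\sigma+Cr^{1/4})\rho+Cr^{3/2}.
\]
As $\sup_\rho\{(u+k\rho)^2-\rho^2\}=u^2/(1-k^2)$ for $0\le k<1$, it follows that
\[
H\le\frac{(|x|+Cr^{3/2})^2}{2\big(1-\beta^2(\sigma+Cr^{1/4})^2\big)}\le\frac{x^2}{2(1-\beta^2\sigma^2)}+Cr^{9/4}\le\frac{x^2}{2v}-\frac{\eta x^2}2+Cr^{9/4}.
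\]
The condition $\omega\ge2r$ gives $\eta x^2/2+W\ge\eta^2r^2$. Also $|\alpha|\le1+\beta_0$. For small $r$, \eqref{G} then yields
\[
G(\alpha,\beta,(P_n)_\Pi)\le\frac{x^2}{2v}+W-\frac{\eta^2r^2}2 .
\]
On the other hand, $\xi_I^2-\xi^2$ and $n(W_I-W)$ are bounded in this case. So
\[
|\Lo F_2|\le C'\sqrt n\exp\Big(-n\Big(\frac{x^2}{2v}+W\Big)\Big),
\]
with $C'$ independent of $n$, of $(a,b)$ and of the sample. For large $n$ we get $|\Lo F_2|\le F_1(a,b;P_n)\le\Lo F_1$. This proves \eqref{claim}.

\medskip
\noindent\emph{The initial condition.} For small $\eta$ and large $n$,
\begin{align*}
F_2(a,0;R)&\le e^{-\sqrt\eta}(1-\eta)^{-1/2}\varphi(a)\le(1-2\eta)\varphi(a),\\
F_1(a,0;R)&\le e^{-cn-a^2/2}\le\eta\varphi(a).
\end{align*}
So $\varphi_0(a;R)=\varphi(a)-F_1(a,0;R)-F_2(a,0;R)$ lies between $\eta\varphi$ and $\varphi$. Using \eqref{G}, we find a constant $\Gamma_n$, independent of $R$, with $|\partial_a\varphi_0|\le\Gamma_n\sqrt{1+a^2}\,\varphi_0$. Let $L_n=2(1+\beta_0\sqrt n)$ and
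\[
F_3(a,b;R)=\varphi_0(a;R)\exp\Big(-2\Gamma_nb\sqrt{L_n^2+a^2}\Big).
\]
For $|t|\le1$ and $b\le\beta_0\sqrt n$,
\[
-(\partial_b+t\partial_a)\log F_3\ge\Gamma_n\Big(\sqrt{L_n^2+a^2}-2b\Big)\ge0 .
\]
Hence $\Lo F_3\ge0$.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1/s]$ and to $0$ on $[\beta_0,\infty)$. Put $F=\chi(\beta)(F_1+F_2+F_3)$. Conditions $(\mathscr C_3)$ and $(\mathscr C_4)$ hold by construction. Condition $(\mathscr C_5)$ follows from \eqref{claim}, $\Lo F_3\ge0$ and $\chi'\le0$. By Theorem \ref{t1}, the resulting pair is exactly normal on all of $\mathcal P$.

Finally, $D(R)$ is a continuous function of $R_\Pi$, and $D(P)\le r^{3/2}$. So $U=\{D<r/2\}$ is a neighborhood of $P_\Pi$. If $(P_n)_\Pi\in U$ and $n$ is large, then $D_I\le r$ for all $I$. By \eqref{surv},
\[
\mathbb P(\widehat\sigma_n\le s\mid\text{sample})\ge\av\int F_2(a,\sqrt n/s;R_I)\,da\ge e^{-(1+\beta_0)\sqrt\eta}\big(2\Phi(3r\sqrt n)-1\big).
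\]
This exceeds $1-\kappa$ for small $\eta$ and large $n$. \hfill$\square$

\subsubsection*{Proof of (i)}

Consider the quadruples $(\Pi,U,s,\kappa)$ for which pairs as in Lemma \ref{l3} exist, where $s>0$ and $\kappa\in(0,1)$ are rational and $U$ is an open $\ell^1$-ball with rational center and radius. There are countably many. Enumerate them by $j$, and fix the corresponding pairs, which are available for sample sizes at least $n_j$. Let $4\varrho_j$ be the radius of $U_j$, and let $U_j'$ be the concentric open ball of radius $2\varrho_j$. By part (ii),
\begin{equation}\label{sj}
P_{\Pi_j}\in U_j\quad\Longrightarrow\quad s_j\ge\sigma_*(P).
\end{equation}

Use the first $\lfloor\sqrt{n-8}\rfloor$ observations as a pilot sample, and the other $n'\ge8$ as the main sample. Let $E_n$ be the event that, for all $j\le J_n$, the $\Pi_j$-frequencies of both samples are within $\varrho_j$ of $P_{\Pi_j}$. By Chebyshev's inequality, we can let the integers $J_n\ge0$ tend to infinity so slowly that $n_j\le n'$ for $j\le J_n$ and $\inf_P\mathbb P_P(E_n)\to1$.

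Call $j\le J_n$ eligible if the pilot frequencies lie in $U'_j$. Let $\hat\jmath$ be the first eligible index that minimizes $s_j+\kappa_j$, and apply the corresponding pair to the main sample. If no index is eligible, apply the pair defined by \eqref{ex} to the main sample. Denote the result by $(\widehat K_n,\widetilde\sigma_n)$ and put $\widehat\sigma_n=\sqrt{n/n'}\,\widetilde\sigma_n$. Then \eqref{exact} holds conditionally on the pilot sample, and hence unconditionally.

Fix $P$ and $\varepsilon>0$. By Lemma \ref{l3}, some $j$ satisfies $P_{\Pi_j}\in U_j'$ and $s_j+\kappa_j\le\sigma_*(P)+\varepsilon$. This $j$ is eligible with probability tending to $1$. When it is eligible and $E_n$ holds, both $P_{\Pi_{\hat\jmath}}$ and the frequencies of the main sample lie in $U_{\hat\jmath}$. We then have $s_{\hat\jmath}\le\sigma_*(P)+\varepsilon$ and, by \eqref{sj}, $\kappa_{\hat\jmath}\le\varepsilon$. Therefore
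\[
\limsup_{n\to\infty}\mathbb P_P\big(\widetilde\sigma_n>\sigma_*(P)+\varepsilon\big)\le\varepsilon .
\]
Since $\varepsilon$ is arbitrary and $n'/n\to1$, this bound and part (ii) give $\widehat\sigma_n\to\sigma_*(P)$ in probability. The limit law follows from Slutsky's theorem.

\subsection{Proof of Theorem \ref{t3}}

Suppose that such a pair exists, and put $B=\sqrt n/\widehat\sigma_n>0$ and $A=B\widehat K_n$. For $y\ne0$ and $t\in[0,1]$, let $P_t=(1-t)\delta_{(x_0,0)}+t\delta_{(x_1,y)}$. Then
\[
\theta_t:=\theta(P_t)=t^2(1-t)^2\|y\|_{\mathcal Y}^2\,\|K_{x_1}-K_{x_0}\|_{\mathcal H}^2 .
\]
For all small $t>0$, the law $P_t$ satisfies the moment bound, so $\mathbb E_t(A-\theta_tB)^2=1$. Take two such values of $t$ with different $\theta_t$. They show that $A$ and $B$ are square integrable conditionally on each of the $2^n$ possible samples. Hence $t\mapsto\mathbb E_t(A-\theta_tB)^2$ is a polynomial, and it equals $1$ on all of $[0,1]$.

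Take $t=1/2$ and keep only the sample whose points all equal $(x_0,0)$. This gives
\[
\mathbb E_0(A-\theta_{1/2}B)^2\le2^n .
\]
The law of $(A,B)$ under $P_0$ does not depend on $y$, while $\theta_{1/2}\to\infty$ as $\|y\|_{\mathcal Y}\to\infty$. Since $B>0$, Fatou's lemma gives a contradiction.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Ahmad, I.A. (1993). Modification of some goodness-of-fit statistics to yield asymptotically normal null distributions. \emph{Biometrika} 80, 466--472.
\item Bahadur, R.R. (1960). On the asymptotic efficiency of tests and estimates. \emph{Sankhy\=a} 22, 229--252.
\item Bahadur, R.R., Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\item Bardi, M., Evans, L.C. (1984). On Hopf's formulas for solutions of Hamilton--Jacobi equations. \emph{Nonlinear Anal.} 8, 1373--1381.
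\item Chatterjee, A., Niu, Z., Bhattacharya, B.B. (2026). Conditional mean independence, global sensitivity analysis, and variable screening using nearest neighbor graphs. arXiv:2607.04692.
\item Chatterjee, A., Ramdas, A. (2025). A martingale kernel two-sample test. arXiv:2510.11853.
\item Hopf, E. (1965). Generalized solutions of non-linear equations of first order. \emph{J. Math. Mech.} 14, 951--973.
\item Huber, M. (2017). A Bernoulli mean estimate with known relative error distribution. \emph{Random Structures Algorithms} 50, 173--182.
\item Lai, T., Zhang, Z., Wang, Y. (2021). A kernel-based measure for conditional mean dependence. \emph{Comput. Statist. Data Anal.} 160, 107246.
\item Laumann, F., Liu, Z., Barahona, M. (2026). A martingale kernel independence test. arXiv:2605.22549.
\item Lee, C.E., Zhang, X., Shao, X. (2020). Testing conditional mean independence for functional data. \emph{Biometrika} 107, 331--346.
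\item Lou, M., Bresler, G., Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
\item Lou, M., Bresler, G., Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.
\item Makigusa, N., Naito, K. (2020). Asymptotic normality of a consistent estimator of maximum mean discrepancy in Hilbert space. \emph{Statist. Probab. Lett.} 156, 108596.
\item Manfoumbi Djonguet, T.K., Nkiet, G.M. (2022). Asymptotic normality of an estimator of kernel-based conditional mean dependence measure. arXiv:2207.13012.
\item Martinez-Taboada, D., Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
\item Romano, J.P., Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.
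\item Shao, X., Zhang, J. (2014). Martingale difference correlation and its use in high-dimensional variable screening. \emph{J. Amer. Statist. Assoc.} 109, 1302--1318.
\item Shekhar, S., Kim, I., Ramdas, A. (2023). A permutation-free kernel independence test. \emph{J. Mach. Learn. Res.} 24; arXiv:2212.09108.
\item Stevens, W.L. (1950). Fiducial limits of the parameter of a discontinuous distribution. \emph{Biometrika} 37, 117--129.
\end{list}

\end{document}
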